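# On the Uncapacitated Plant Location Problem in the Plane: How Many Valid Inequalities Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncapacitated plant location problem is considered for $n$ given points in the Euclidean plane. We ask how many valid inequalities in the original variables bring the linear programming bound within relative error $\varepsilon$ of the optimum, for all fixed costs and demands. For small $\varepsilon$ and $n\ge 2^{C/\varepsilon}$, the worst-case answer is $n^{2^{\Theta(1/\varepsilon)}}$. The lower bound holds however the inequalities are chosen. The number of destinations in an inequality and the size of its integer coefficients both have the threshold $2^{\Theta(1/\varepsilon)}$. Below this threshold, for fixed $\varepsilon$, branching on variables can require exponentially many nodes to reach the same accuracy. In contrast, $2^{O(\varepsilon^{-6})}n^3$ constraints suffice if auxiliary variables are allowed.

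## 1. Introduction.

In the uncapacitated plant location problem, one opens plants at some of a given set of sites and serves each destination from an open plant, at least total cost. We treat the geographical case, in which transportation cost is demand times Euclidean distance in the plane.

The associated polytope was first studied by Guignard [15], Cornuéjols and Thizy [9], and Cho, Johnson, Padberg and Rao [6]. The last paper gives a large class of inequalities with 0-1 coefficients and finds all facets for three plants. Its motivation is the expectation that even a partial list of facets will substantially help computation. More facets were found in [7, 4, 14], and a separation algorithm in [13]. These papers do not say how much of the gap between the linear and the integer optimum a partial list can remove.

Questions of this type have been answered for other problems. Kolliopoulos and Moysoglou [17] show that capacitated plant location needs exponentially many inequalities in its natural variables to achieve a constant gap. For the knapsack problem, accurate relaxations of polynomial size exist with auxiliary variables [3], but not without them [11]. Dey, Molinaro and Wang [10] study the strength of sparse inequalities for general polytopes. For plant location itself, approximation schemes are known in the plane [1] and on planar graphs [8], but they rest on dynamic programming rather than on valid inequalities.

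Our objective is to determine what the best possible list of valid inequalities achieves in the plane. The answer is that, for large fixed $r$ and large $n$, the best list of $n^r$ inequalities leaves a worst-case relative gap of order $1/\log r$. The list may depend on the locations, but not on the fixed costs and demands.

In section 2, we formulate the problem. Section 3 introduces a weighted, geometric relative of the inequalities of [6]. Error $\varepsilon$ is attained by members of this class in which the number of destinations and the coefficients are $2^{O(1/\varepsilon)}$.

Section 4 contains the main construction, a family of fractional points that are hard to cut off. In section 5, we use it to show that error $\varepsilon$ is not attained by all inequalities with at most $2^{c/\varepsilon}$ destinations together with all inequalities having integer coefficients of size at most $2^{c/\varepsilon}$. This remains true after a subexponential amount of branching on variables.

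The main result is theorem 6.1, which states that the number of inequalities needed is $n^{2^{\Theta(1/\varepsilon)}}$. Theorem 6.2 gives a doubly exponential lower bound even when the demands are known. In section 7, we show that auxiliary variables remove $\varepsilon$ from the exponent of $n$ altogether.

All results concern the worst case, and we make no attempt to keep constants small. Borrowed techniques are credited where they are used.

## 2. Problem formulation and notation.

A *configuration* consists of a set $P$ of $p$ plants, at distinct points of the plane, and a set $D$ of $d$ destinations. Let $n=p+d$, and let $\delta$ denote Euclidean distance. An *instance* is a configuration with fixed costs $f_i\ge0$ and demands $w_j\ge0$. The problem is

$$\text{Min. }\sum_i f_iz_i+\sum_j w_j\sum_i\delta(i,j)x_{ij}$$

subject to

$$\sum_i x_{ij}=1\quad\text{for } j\in D,\tag{2.1}$$

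$$0\le x_{ij}\le z_i\le1\quad\text{for } i\in P,\ j\in D,\tag{2.2}$$

with all variables integer. Its optimal value is $Z^*$.

We use the following notation.

1) $\Pi$ is the convex hull of the integer solutions. An inequality in $(x,z)$ is *valid* if it holds on $\Pi$.

2) $C_j=\sum_i\delta(i,j)x_{ij}$ for a given $x$. Also $f(S)=\sum_{i\in S}f_i$, $w(J)=\sum_{j\in J}w_j$ and $\delta(v,S)=\min_{i\in S}\delta(v,i)$, with $\delta(v,\emptyset)=\infty$.

3) An inequality *involves* destination $j$ if some $x_{ij}$ has a non-zero coefficient. It is *$k$-simple* if it involves at most $k$ destinations, or if its left hand side has integer coefficients of absolute value at most $k$. Either condition is enough.

4) For a list $\mathcal I$ of valid inequalities, $Z(\mathcal I)$ is the least cost subject to (2.1), (2.2) and $\mathcal I$. The list is *$\varepsilon$-accurate* for a configuration if $Z(\mathcal I)\ge(1-\varepsilon)Z^*$ for all $f$ and $w$.

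5) $N(n,\varepsilon)$ is the least $N$ such that every configuration of at most $n$ points has an $\varepsilon$-accurate list of at most $N$ inequalities.

6) The letters $c$, $C$, $\varepsilon_0$ and the $O$-notation refer to positive absolute constants.

**Remark 2.1.** The node-packing polytope $L_I^{pd}$ of [6] is obtained by putting $y_i=1-z_i$ and relaxing (2.1) to "$\le$". Thus $\Pi$ is a face of $L_I^{pd}$, and every inequality valid for $L_I^{pd}$ is valid in our sense. The 0-1 inequalities of [6, theorem 3.1] are 1-simple, however many plants and destinations they contain.

## 3. Valid inequalities.

For an integer $\ell$, the *cells of level $\ell$* are the squares $2^\ell([a,a+1)\times[b,b+1))$ with $a,b$ integer. Fix an integer $q\ge1$ and let $M=2^q$. A *window* is a square made of $M^2\times M^2$ cells of one level.

Let $V$ be a window of level $\ell$, and let $Q(v)$ be the cell containing the point $v$. For cells $Q,Q'$ of $V$, put

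$$g(Q,Q')=\min\{M,\lfloor 2^{-\ell}\delta(Q,Q')\rfloor\},$$

where $\delta(Q,Q')$ is the infimum of the distances between their points. For a set $A$ of cells, let $g(Q,A)=\min_{Q'\in A}g(Q,Q')$, with $g(Q,\emptyset)=M$. For a destination $j$ in $V$, let

$$\gamma_j(x)=M-\sum_{i\in P\cap V}\bigl(M-g(Q(j),Q(i))\bigr)x_{ij}.$$

Choose a set $J$ of destinations in distinct cells of $V$, and integers $0\le\omega_Q\le M^5$ and $0\le\mu_Q\le M^6$. The corresponding *window inequality* is

$$\sum_{j\in J}\omega_{Q(j)}\gamma_j(x)+\sum_{i\in P\cap V}\mu_{Q(i)}z_i\ \ge\ \beta.\tag{3.1}$$

Here $\beta$ is the minimum of $\sum_{j\in J}\omega_{Q(j)}g(Q(j),A)+\sum_{Q\in A}\mu_Q$ over all sets $A$ of cells of $V$ that each contain a plant. It plays the role of the covering number in [6].

**Theorem 3.1.** *Every window inequality is valid, also for $L_I^{pd}$. It involves at most $M^4$ destinations and has integer coefficients of absolute value at most $M^6$. A configuration has at most $n^{2^{O(q)}}$ distinct window inequalities.*

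*Proof:* Given an integer solution, let $A$ be the set of cells of $V$ containing an open plant. Then $\gamma_j(x)\ge g(Q(j),A)$, even if $j$ is unserved. This proves validity. The second statement is immediate.

Axis-parallel squares cut out at most $n^4$ non-empty subsets of the points. The partitions of the points by the cells of the various levels form a chain, so there are at most $n$ of them. The classes can be placed in the cells of a window in at most $(M^4)^{M^4}$ ways. Finally, there are at most $(n+1)^{M^4}(M^6+1)^{2M^4}$ choices of $J,\omega,\mu$. These data determine (3.1). ∎

We first bound the error when distances are truncated at a single scale.

**Theorem 3.2.** *Let $(x,z)$ satisfy (2.1), (2.2) and all window inequalities, and let $T$ be an integer power of 2. For all $f,w\ge0$ there is a possibly empty set $S\subseteq P$ with*

$$f(S)+\sum_jw_j\min\{\delta(j,S),T\}\le\sum_if_iz_i+\sum_jw_j(C_j+10T/M).$$

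*Proof:* Rescale so that $T=M$, and use cells of level 0.

Consider a window $V$ with total demand $W>0$. For each of its cells $Q$, let $w_Q$ be the demand in $Q$. Let $f_Q$ be the smaller of $MW$ and the least fixed cost in $Q$. Form $J$ by taking, in each cell that has destinations, one with least $\gamma_j(x)$. Put $\lambda=M^5/W$, $\omega_Q=\lfloor\lambda w_Q\rfloor$ and $\mu_Q=\lfloor\lambda f_Q\rfloor$.

Let $A$ attain $\beta$. Rounding down loses at most $M^4(M+1)\le2\lambda W$. Hence (3.1) gives

$$\sum_{Q\in A}f_Q+\sum_Qw_Q\,g(Q,A)\le\sum_{i\in P\cap V}f_iz_i+\sum_{j\in D\cap V}w_j\gamma_j(x)+2W.$$

If $f_Q=MW$ for some $Q\in A$, replace $A$ by $\emptyset$, which does not increase the left hand side. Now open a cheapest plant in each cell of $A$. The truncated distance from $j\in V$ to these plants is at most $g(Q(j),A)+4$, since $1+2\sqrt2<4$.

Tile the plane by windows, with uniformly random horizontal and vertical offsets, and do this in every window of positive demand. With probability at least $1-4/M$, the cell of $j$ is not among the $M$ outermost rows or columns on any side of its window. In that case all plants outside the window are at distance at least $M$, so $\gamma_j(x)\le C_j$. In every case $\gamma_j(x)\le M$. Thus $E\gamma_j(x)\le C_j+4$. The expected total error is at most $(2+4+4)w(D)$, and some tiling does as well. ∎

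To combine the scales, we group them according to the average costs of the clusters of a good solution. This idea is due to Cohen-Addad, Pilipczuk and Pilipczuk [8]. The accounting below discards no layer and loses only $O(1/\log M)$, which is what the matching lower bound requires.

**Theorem 3.3.** *For every configuration, the list of window inequalities is $(176/q)$-accurate.*

*Proof:* By continuity we may assume $f,w>0$. Let $(x,z)$ be optimal for the relaxation, with cost $Z\le Z^*$.

Take an optimal integer solution, and let the index $a$ range over its open plants. Plant $a$ serves a non-empty set $D_a$. Put

$$U_a=f_a+\sum_{j\in D_a}w_j\delta(a,j),\qquad R_a=\frac{U_a}{w(D_a)},\qquad\rho(v)=\min_a\{\delta(v,a)+R_a\}.$$

Then $\rho$ is positive and 1-Lipschitz, $\sum_aU_a=Z^*$, and $\sum_jw_j\rho(j)\le2Z^*$.

Choose $u$ uniformly in $\{0,\dots,q-1\}$, and call the numbers $2^uM^s$, $s$ integer, *thresholds*. Let $T(r)$ be the least threshold exceeding $r>0$. It is uniformly distributed on the $q$ least powers of 2 exceeding $r$. Therefore

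$$E[r/T(r)]\le2/q,\qquad E[T(r)/M]\le2r/q.\tag{3.2}$$

Write $T_v=T(\rho(v))$. Let $\alpha_a=2R_a/T(R_a)\le2$, and let $w'_j=(1+\alpha_a)w_j$ for $j\in D_a$.

For each threshold $T$, apply theorem 3.2 with fixed costs $f_i$ where $T_i=T$, demands $w'_j$ where $T_j=T$, and zeros elsewhere. Call the resulting set $S_T$. Let $S^0=\{i: i\in S_{T_i}\}$ and $\tau_j=\min\{\delta(j,S_{T_j}),T_j\}$. Summing over $T$, we get

$$f(S^0)+\sum_jw'_j\tau_j\le\sum_if_iz_i+\sum_jw'_j(C_j+10T_j/M).\tag{3.3}$$

Define the 1-Lipschitz function

$$\phi(v)=\min\Bigl\{\delta(v,S^0),\ \min_a\bigl(\delta(v,a)+T(R_a)/2\bigr)\Bigr\}.$$

Taking the $a$ that attains $\rho(v)$ shows that $\phi(v)\le\rho(v)+T_v/2$.

Let $S$ consist of $S^0$ and all $a$ with $\phi(a)=T(R_a)/2$. If $a$ attains $\phi(v)$, the Lipschitz property forces $\phi(a)=T(R_a)/2$. Hence $\delta(v,S)\le\phi(v)$ for all $v$.

For each added $a$, we have $\phi(j)\ge T(R_a)/2-\delta(a,j)$. Multiplying by $\alpha_aw_j$ and summing over $D_a$ gives

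$$f_a\le U_a\le\alpha_a\Bigl(U_a+\sum_{j\in D_a}w_j\phi(j)\Bigr).$$

Since $S$ costs at least $Z^*$, it follows that

$$Z^*\le f(S^0)+\sum_a\alpha_aU_a+\sum_jw'_j\phi(j).\tag{3.4}$$

We claim that

$$\phi(j)\le\tau_j+2\rho(j)^2/T_j+2T_j/M.\tag{3.5}$$

Write $T=T_j$ and $\rho=\rho(j)$.

*Case 1.* $\tau_j\ge T-\rho$. Then $\phi(j)-\tau_j\le2\rho-T/2\le2\rho^2/T$.

*Case 2.* $\tau_j<T-\rho$. Then $\tau_j=\delta(j,i)$ for some $i\in S_T$, and $\rho(i)<T$. If $\rho(i)\ge T/M$, then $i\in S^0$ and $\phi(i)=0$. Otherwise $T_i\le T/M$ and $\phi(i)\le2T/M$. Either way, (3.5) follows from $\phi(j)\le\tau_j+\phi(i)$.

Combining (3.3)–(3.5) with $w'_j\le3w_j$, we obtain

$$Z^*\le\sum_if_iz_i+\sum_jw'_jC_j+\sum_a\alpha_aU_a+3\sum_jw_j\Bigl(\frac{12T_j}{M}+\frac{2\rho(j)^2}{T_j}\Bigr).$$

By (3.2), the expectation of the right hand side is at most $(1+4/q)Z+4Z^*/q+168Z^*/q$. Hence $Z\ge(1-176/q)Z^*$. ∎

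**Remark 3.1.** By Carathéodory's theorem, each window inequality is implied by at most $p(d+1)$ facets of $L_I^{pd}$. So there is also an $\varepsilon$-accurate list of $n^{2^{O(1/\varepsilon)}}$ facets.

## 4. A family of fractional points.

The idea of the construction is as follows. Put numbers $s_v\in\{0,1,2\}$ on a binary tree, with 1 at the root and each number equal to the average of its two children. Then at most half of the leaves carry a 2. Yet, for any small set of leaves, a random numbering gives each of them a 2 with probability $7/8$. We add random masks so that the expected values of the variables $x,z$ do not reveal which numbering was used.

The tree resembles the balancing formulas of Fischer, Goldhirsh and Lachish [12]. Masking is the usual device of secret sharing, as in [16]. Wires and crossings of the kind used below are familiar from planar hardness proofs such as [19].

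Let $h$ be a positive multiple of 8, and let $k=2^{h/8}$. Take the complete binary tree with root at depth 0 and leaves at depth $h+5$. Each node has a *rule* for triples $(s,s',s'')\in\{0,1,2\}^3$:

- at depths less than $h$, the rule is $2s=s'+s''$ as integers, and at the root also $s=1$;
- at depths $h,\dots,h+4$, it is $s=s'=s''$;
- at a leaf, it is $s=2$.

We define a graph $\Gamma$ whose vertices are called *labels*. Each node $v$ owns two sets of labels, $X_v$ and $Y_v$, each a copy of $\mathbb Z_3^3$. There are three kinds of edges, and each edge is directed from a *tail* to a *head*.

i) Each $X_v$ and each $Y_v$ is a clique, directed arbitrarily.

ii) Let $u$ be the left child of $v$. There is an edge from $(a_0,a_1,a_2)\in X_v$ to $(b_0,b_1,b_2)\in X_u$ if $b_0\ne a_1$. For the right child the condition is $b_0\ne a_2$. The same edges run from $Y_v$ to $Y_u$.

iii) There is a *test edge* from $a\in X_v$ to $b\in Y_v$ if $b-a$, read in $\{0,1,2\}^3$, breaks the rule of $v$.

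For a destination $j$, let $N_j$ denote the set of its nearest plants.

**Theorem 4.1.** *There are an absolute constant $\eta>0$ and, for each $h$, a configuration with the following properties.*

1) *The plants are the labels, a remote plant 0, and auxiliary plants partitioned into groups. Every group and every destination is owned by a node, and each node owns $O(1)$ points.*

2) *Each edge of $\Gamma$ passes through a sequence of groups, owned by the nodes that own its ends. It divides each of these groups into a tail side and a head side.*

3) *A group either lies on one edge and has two plants, one on each side, or lies on two edges and has four plants, one for each combination of sides. In the second case the two tails are both $X$-labels or both $Y$-labels.*

4) *For each group $G$ there is a destination with $N_j=G$. For each two consecutive members of the sequence "tail, groups, head" of an edge there is a destination, called a link. Its set $N_j$ is the head side of the first member together with the tail side of the second, where a label counts as its own side. There are no other destinations.*

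5) *The plants of $N_j$ belong to the owner of $j$ or to a child of it. All other plants are at least $1+\eta$ times as far from $j$.*

*Proof:* Give each node a square centered on the horizontal axis. The squares of its two children are eight times smaller, disjoint, and in fixed positions in its interior. The *tile* of a node is its square with the squares of its children removed. Put its labels on the axis, in the interior of its tile.

Draw the edges as simple polygonal curves, above the axis if the tail is an $X$-label and below it otherwise. Edges of kinds i) and iii) stay inside their tile. An edge of kind ii) runs through the parent's tile and then the child's. It meets their common boundary once, perpendicularly, at its own *port*. Arrange that there are finitely many crossings, each between two straight pieces at a right angle and away from the ports.

Exchanging $a_1$ and $a_2$ identifies the edges entering a left child with those entering a right child. We can therefore use the same ports for all children. We can also draw all tiles with the same rule identically, up to scale. Thus only four drawings are used.

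Around each label, bend and crossing, take a small disc inside the tile. The discs are to be pairwise disjoint and to meet the drawing only in radii. Put a plant at every bend, at every port, and wherever the drawing meets the rim of a disc.

In the disc of a crossing, take coordinates in which the rim plants are $(\pm1,0)$ and $(0,\pm1)$. Put a group of four plants at $(\pm\frac12,\pm\frac12)$, and destinations at $(0,0)$, $(\pm\frac12,0)$ and $(0,\pm\frac12)$. The plants nearest to $(0,0)$ are the four of the group. Those nearest to $(\frac12,0)$ are $(1,0)$ and $(\frac12,\pm\frac12)$, and the other three cases are symmetric.

Outside the discs, the drawing consists of disjoint closed segments. Subdivide them by further plants. Use a mesh much smaller than their distances to one another and to the plants inside the discs.

Labels, crossings and ports cut the edges into stretches. Assign each port plant to the stretch on the child's side. By adding a plant where necessary, give each stretch an even number of plants, not counting labels or groups of four. Pair them consecutively into groups. Finally, put a destination midway between every two consecutive plants of a curve, except inside the discs of crossings.

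The circle having two such plants as a diameter encloses or touches no other plant. On the segments, this follows from the small mesh. Inside the disc of a label or bend, the circle lies in the disc and touches its rim at only one point.

Each node owns what lies in its tile, and port plants belong to the child. Plant 0 is placed far away. This gives 1)–4) and the first part of 5). Up to scale, there are finitely many arrangements of a tile with its parent and children. All other tiles are at a distance at least proportional to its size. Hence $\eta$ can be chosen independently of $h$. ∎

A *test destination* of node $v$ is the last link of one of its test edges. Each node has at most $3^6$ of them.

We now define the fractional points. Let $s=(s_v)$ be a random numbering of the nodes by $0,1,2$. Let $b_v$ be a random bit for each leaf $v$, with $\Pr[b_v=1]=\theta_v$; the bits may depend on $s$. Let the masks $r_v\in\mathbb Z_3$ be uniform, and independent of one another and of $(s,b)$. Form a 0-1 vector $(x,z)$ as follows.

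- At a node $v$ with left and right children $v',v''$, close the label $(r_v,r_{v'},r_{v''})\in X_v$ and the label $(r_v+s_v,r_{v'}+s_{v'},r_{v''}+s_{v''})\in Y_v$.
- At a leaf, close $(r_v+s_v,0,0)\in Y_v$. If $b_v=1$, also close $(r_v,0,0)\in X_v$.
- Open all other labels and plant 0.
- Open one plant in each group. For each edge through the group, it lies on the tail side if the tail is closed, and on the head side otherwise.
- Assign the destination of a group to its open plant. Assign a link to its second member if the tail of the edge is closed, and to its first member otherwise. If that member is a group, use its open plant.

This vector satisfies all constraints with one possible exception: if both ends of an edge are closed, its last link is assigned to a closed plant. By the choice of labels, this can happen only on a test edge. It happens only at a node where $s$ breaks the rule, and at a leaf only if also $b_v=1$.

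Each coordinate of the vector is a function of at most two labels, which are both $X$-labels or both $Y$-labels. They do not belong to two different leaves, since an edge whose tail is in a leaf passes only through groups of that leaf. The values $r_v+s_v$ are independent and uniform, whatever the law of $s$. The bit $b_v$ is independent of the masks.

It follows that the expectation of the vector depends only on $\theta$, and has the form

$$\xi(\theta)=\xi^0+\sum_{v\text{ leaf}}\theta_v\Delta_v,\qquad\text{with }3^6\Delta_v\text{ integer}.\tag{4.1}$$

To *divert* a destination is to assign it wholly to plant 0.

**Theorem 4.2.** *Let $\theta$ have entries in $[0,1]$. The following statements are true.*

1) *If all $\theta_v\le1/2$, then $\xi(\theta)\in\Pi$.*

2) *Suppose all $\theta_v\le7/8$, and let $K$ be a set of at most $k$ leaves. In $\xi(\theta)$, divert the test destinations of the leaves $v\notin K$ with $\theta_v>0$. The resulting point is in $\Pi$.*

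3) *In $\xi(\theta)$, divert the test destinations of the root. The resulting point is in $\Pi$.*

*Proof:* We are free to choose the law of $s$. At any leaf with $\Pr[s_v=2]\ge\theta_v$, we choose the bit so that $b_v=1$ implies $s_v=2$. The test destinations of that leaf are then always feasibly assigned.

1) Give the root the number 1. By a fair coin, give 2 to all nodes of one of its subtrees and 0 to all nodes of the other. All rules at non-leaves hold, and $\Pr[s_v=2]=1/2$ at each leaf.

2) At each node of depth less than $h$, *prefer* a child having at least as many leaves of $K$ below it as the other child. Choose $t$ uniformly in $\{0,\dots,h-1\}$, and give 1 to all nodes of depth at most $t$. Below each node of depth $t$, give 2 to the subtree of the preferred child and 0 to the other subtree. All rules at non-leaves hold.

On the path to $v\in K$, each step to a non-preferred child at least halves the number of leaves of $K$ below. So there are at most $\log_2k=h/8$ such steps, and $\Pr[s_v=2]\ge7/8$.

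3) Take $s_v=2$ everywhere. Only the rule of the root is broken.

In each case, the random vector is an integer solution after the stated diversions. Its expectation is therefore in $\Pi$. ∎

Next we specify the costs. Let $c_t=2^{-\min\{t,h\}}$. At a node of depth $t$, labels have nominal cost $c_t$ and auxiliary plants have nominal cost $60c_t$. Plant 0 is free. Define $w_j$ by requiring that

$$w_j\bigl(\delta(j,P\setminus N_j)-\delta(j,N_j)\bigr)=\text{the largest nominal cost in }N_j.\tag{4.2}$$

A *selection* $H$ consists of one leaf below each node of depth $h$. In the instance of $H$, the $X$-labels of unselected leaves are free, and all other plants have their nominal cost. The demands do not depend on $H$. Let $\xi^H=\xi(\frac34\mathbf 1_H)$.

Let $B$ be $\sum_jw_j\delta(j,N_j)$ plus the cost of one plant per group and 26 labels per clique. This number is the same for all $H$. By 1) and 5) of theorem 4.1, a node of depth $t$ contributes $O(c_t)$ to it. Hence $B=O(h)$.

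**Theorem 4.3.** *In the instance of any selection $H$, we have $Z^*=B+\frac12$, while $\xi^H$ costs $B+\frac14$.*

*Proof:* The cost of $\xi(\theta)$ is $B+2^{-h}\sum_{v\in H}(1-\theta_v)$. This gives the cost of $\xi^H$. With 1) of theorem 4.2, it also gives $Z^*\le B+\frac12$.

By (4.2), some optimal solution opens a plant in every $N_j$. Suppose each group on an edge has exactly one open plant. If the tail is closed, the links force the open plant of each successive group onto its tail side, and finally force the head to be open. So the ends of such an edge are not both closed.

Call a node *clean* if each of its groups has exactly one open plant and each of its two cliques has exactly one closed label. We compare the fixed cost of a node of depth $t$ with its share of $B$.

If one of its groups has two open plants, the excess is at least $60c_t-52c_t$. Otherwise, each of its cliques has at most one closed label. Thus the excess is never negative. It is at least $c_t$ at every unclean node other than an unselected leaf.

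Walk down from the root, choosing children uniformly until depth $h$, and then go to the selected leaf. A node of depth $t$ is visited with probability at most $c_t$. Hence $Z^*-B$ is at least the probability of visiting an unclean node.

At a clean node $v$, let $(s_v,s'_v,s''_v)$ be the closed $Y$-label minus the closed $X$-label. This triple obeys the rule of $v$. By the edges of kind ii), a clean left child $u$ has $s_u=s'_v$, and a clean right child has $s_u=s''_v$.

By induction from the leaves, the probability that the walk from a clean node $v$ visits only clean nodes is at most $s_v/2$. A clean root has $s_v=1$. Therefore an unclean node is visited with probability at least $1/2$. ∎

## 5. Simple inequalities and branching.

For a small $\varepsilon$, we choose $h$ in this section and the next so that

$$h=\Theta(1/\varepsilon)\qquad\text{and}\qquad\varepsilon\bigl(B+\tfrac12\bigr)<\tfrac18.\tag{5.1}$$

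This is possible because $B=O(h)$. The cost of $\xi^H$ is then less than $(1-\varepsilon)Z^*$. Put $k_0=k/(8\cdot3^{12})$, which is $2^{\Theta(1/\varepsilon)}$.

**Theorem 5.1.** *The point $\xi^H$ satisfies (2.1), (2.2) and every $k_0$-simple valid inequality.*

*Proof:* Let $a\xi\le a_0$ be valid. Suppose first that it involves at most $k$ destinations. Let $K$ be the set of leaves owning one of them. By 2) of theorem 4.2, some point of $\Pi$ agrees with $\xi^H$ on all variables in the inequality. This also covers (2.1) and (2.2).

Suppose now that $a$ is integer, with entries of absolute value at most $k_0$. Let $K=\{v\in H:a\Delta_v>0\}$ and $G=\sum_{v\in K}a\Delta_v$. Then

$$a\xi^H\le a\xi^0+\tfrac34G.$$

*Case 1.* $|K|\le k$. The right hand side is the value of $a$ at $\xi(\frac34\mathbf 1_K)$. This point is in $\Pi$ by 2) of theorem 4.2, since nothing needs to be diverted.

*Case 2.* $|K|>k$. By (4.1), $G>k/3^6$. Apply 3) of theorem 4.2 with $\theta=\mathbf 1_K$. Diverting one destination changes the left hand side by at most $2k_0$, so

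$$a\xi^0+G-2\cdot3^6k_0\le a_0.$$

Since $2\cdot3^6k_0=k/(4\cdot3^6)<G/4$, we get $a\xi^H\le a_0$. ∎

Consider a branch and bound tree in which each branching sets one variable $x_{ij}$ or $z_i$ to 0 or to 1. At every node, the linear program consists of (2.1), (2.2), the branching decisions and a given class of globally valid inequalities. The tree *proves* a bound if each terminal program is infeasible or has at least that value. The use of independent copies in the next proof is standard; see [2].

**Theorem 5.2.** *Let $0<\varepsilon\le\varepsilon_0$. The following statements are true.*

1) *Take the valid inequalities that both involve at most $2^{C/\varepsilon}$ destinations and have integer coefficients of absolute value at most $2^{C/\varepsilon}$. They prove the bound $(1-\varepsilon)Z^*$ for every instance, without branching.*

2) *For every integer $m\ge1$ there is an instance with at most $m2^{C/\varepsilon}$ points for which a tree using all $2^{c/\varepsilon}$-simple valid inequalities needs more than $2^{m/2}$ terminal nodes to prove this bound.*

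*Proof:* 1) Apply theorems 3.1 and 3.3 with $q=\lceil176/\varepsilon\rceil$.

2) Take $m$ distant copies of the instance of $H$, so that $Z^*=m(B+\frac12)$.

In one copy, write $\xi(\frac12\mathbf 1_H)$ as a convex combination of integer solutions with positive weights. Let $\mathcal O$ be the set of these solutions. They are all optimal.

Each coordinate of $\xi(t\mathbf 1_H)$ is affine in $t$ and lies in $[0,1]$ for $0\le t\le1$. So if it is 0 or 1 at an interior value of $t$, it is constant. It follows that all members of $\mathcal O$ agree with the integer coordinates of $\xi^H$. It also follows that each fractional coordinate takes both values on $\mathcal O$.

Consider a point that equals $\xi^H$ or a member of $\mathcal O$ in each copy. It satisfies every $k_0$-simple valid inequality. Indeed, restrict the left hand side to one copy. By theorem 5.1, we can replace $\xi^H$ there by an integer solution without decreasing it.

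Now descend the tree, starting with $\xi^H$ in every copy. If the branching variable is integer at the current point, follow its value. Otherwise choose the branch by a fair coin, and replace $\xi^H$ in that copy by a member of $\mathcal O$ having the chosen value. Use a fixed rule to pick this member.

The point remains feasible for the current node. After $t$ tosses it costs $Z^*-(m-t)/4$. By (5.1), $\varepsilon Z^*<m/8$, so the descent cannot end unless $t>m/2$. The terminal node determines the sequence of tosses. Each terminal node is therefore reached with probability less than $2^{-m/2}$. ∎

## 6. The number of valid inequalities.

We now drop all restrictions on the form of the inequalities. As in [17], we show that any single inequality cuts off only a small fraction of a suitable family of points.

**Theorem 6.1.** *For $0<\varepsilon\le\varepsilon_0$ and $n\ge2^{C/\varepsilon}$,*

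$$n^{2^{c/\varepsilon}}\ \le\ N(n,\varepsilon)\ \le\ n^{2^{C/\varepsilon}}.$$

*Proof:* The upper bound follows from theorems 3.1 and 3.3.

For the lower bound, fix a selection $H$; it has $2^h$ leaves. Replace each test destination of a selected leaf by $\nu$ coincident copies, numbered $1,\dots,\nu$. The configuration has $O(2^h\nu)$ points. If $C$ is large enough, we can keep this number at most $n$ while taking $\nu\ge4^h\sqrt n$.

Each map $\kappa:H\to\{1,\dots,\nu\}$ defines an instance. At leaf $v$, the copies numbered $\kappa(v)$ receive the original demands, and the other copies receive demand 0. The optimum is still $B+\frac12$.

Let $\xi^\kappa$ agree with $\xi^H$, with the copies of demand 0 diverted. It satisfies (2.1) and (2.2), and costs $B+\frac14$ in the instance of $\kappa$. Hence an $\varepsilon$-accurate list must cut off every $\xi^\kappa$.

Fix a valid inequality $a\xi\le a_0$. Let $\sigma$ be its slack at the point in which all copies are diverted. Let $a_{vt}$ be the increase of its left hand side when the copies numbered $t$ at leaf $v$ are assigned as in $\xi^H$. Then $\xi^\kappa$ is cut off exactly when

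$$\sum_{v\in H}a_{v\kappa(v)}>\sigma.$$

Put $A_v=\sum_t\max\{a_{vt},0\}$. A point of $\Pi$ with $z_0=1$ stays in the integer hull when a destination is duplicated or diverted. So, by 2) of theorem 4.2, we may restore any copies we like at any $k$ leaves. This gives

$$\sum_{v\in K}A_v\le\sigma\qquad\text{for all }K\subseteq H\text{ with }|K|\le k.\tag{6.1}$$

Call the number $t$ *heavy* at $v$ if $a_{vt}>2^{-h}A_v$. At most $2^h$ numbers are heavy at each leaf.

Suppose $\kappa(v)$ is heavy at fewer than $k$ leaves. The remaining leaves together contribute at most the largest $A_v$ among them. Apply (6.1) to the heavy leaves and this one further leaf. It shows that $\xi^\kappa$ is not cut off.

The fraction of the points $\xi^\kappa$ cut off by the inequality is therefore at most

$$\binom{2^h}{k}\Bigl(\frac{2^h}{\nu}\Bigr)^k\le\Bigl(\frac{4^h}{\nu}\Bigr)^k\le n^{-k/2}.$$

Thus $N(n,\varepsilon)\ge n^{k/2}$, where $k=2^{\Theta(1/\varepsilon)}$. ∎

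**Remark 6.1.** Coincident destinations and zero demands are not essential. The polytope $\Pi$ does not depend on the data, and the proof uses finitely many strict comparisons of costs. These survive a small perturbation.

The next result shows that knowing the demands in advance does not avoid a doubly exponential dependence on $1/\varepsilon$.

**Theorem 6.2.** *For $0<\varepsilon\le\varepsilon_0$ there is a configuration of at most $2^{C/\varepsilon}$ points, with given positive demands, having the following property. Every list $\mathcal I$ such that $Z(\mathcal I)\ge(1-\varepsilon)Z^*$ for all fixed costs contains at least $2^{2^{c/\varepsilon}}$ inequalities.*

*Proof:* Use the configuration and demands of section 4. The list must cut off $\xi^H$ for every selection $H$.

Fix a valid inequality $a\xi\le a_0$. Put $\sigma=a_0-a\xi^0$ and $a_v=\max\{a\Delta_v,0\}$. By 1) of theorem 4.2, $\sum_va_v\le2\sigma$. If $\sigma=0$, no $\xi^H$ is cut off, so assume $\sigma>0$.

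By 2) of theorem 4.2, the $k$ largest $a_v$ sum to at most $8\sigma/7$. Each of the others is then at most $8\sigma/(7k)$.

Choose $H$ uniformly. Let $Y$ be $7k/(8\sigma)$ times the sum of these other $a_v$ over the leaves of $H$. Each leaf is selected with probability $1/32$. Hence $Y$ is a sum of independent variables with values in $[0,1]$, and $EY\le7k/128$.

If $\xi^H$ is cut off, then $\sum_{v\in H}a_v>4\sigma/3$, and so $Y>k/6$. Since $Ee^Y\le\exp((e-1)EY)$, this has probability at most

$$\exp\bigl(7(e-1)k/128-k/6\bigr)\le e^{-k/14}.$$

The list therefore has at least $e^{k/14}$ members. ∎

## 7. A formulation with auxiliary variables.

The lower bounds above depend on the use of the original variables. To show this, we combine three known devices: shifted dissections [1] with an odd number of shifts [5], linear descriptions of dynamic programs [18], and the clustering of Shmoys, Tardos and Aardal [20].

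**Theorem 7.1.** *For every configuration and $0<\varepsilon<1$, there is a linear system in $(x,z)$ and auxiliary variables with the following properties. It has $2^{O(\varepsilon^{-6})}n^3$ variables and constraints. Every integer solution extends to a solution of it. For all $f,w\ge0$, its least cost is at least $(1-\varepsilon)Z^*$.*

*Proof:* Let $m=\lceil4/\varepsilon\rceil\ge5$ and $L=8m^3+1$. For $u\in\mathbb Z_L$ and each integer $\ell$, let $u_\ell\equiv2^{-\ell}u\pmod L$. This is defined because $L$ is odd.

The *blocks* of level $\ell$ are the half-open squares of side $2^\ell L$ with corners in $2^\ell((u_\ell,u_\ell)+L\mathbb Z^2)$. Each block is the union of four blocks of level $\ell-1$, and also of $4L^2$ cells of level $\ell-1$. These cells partition its plants into non-empty *classes*.

For fixed $u$, order the blocks containing plants by inclusion. Identify a block with its parent if they have the same classes. The plant sets of the blocks form a laminar family, with at most $2p$ members. For each plant set, the partitions into classes form a chain of at most $p$ members. We thus obtain a forest with at most $2p^2$ nodes, whose leaves are single plants. Each class of a non-leaf node is a union of classes of one child.

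For every $u$ and every node, introduce variables describing a probability distribution on the subsets of its classes. The classes in the random subset are called *occupied*. Besides (2.1) and (2.2), impose the following linear constraints.

1) For each parent and child, consider the classes of the parent that lie in the child. Their joint law under the parent's distribution equals their joint law under the child's. In the latter, a class is occupied when one of its parts is.

2) The leaf of plant $i$ is occupied with probability $z_i$.

3) For each node, each union $A$ of its classes and each $j$, the sum $\sum_{i\in A}x_{ij}$ is at most the probability that some class in $A$ is occupied.

The size is $O(Lp^2d\,2^{4L^2})$, as required. An integer solution satisfies these constraints when the occupied classes are those containing an open plant.

Now take any solution of the system, with cost $Z$, and choose $u$ uniformly. Sample the occupied classes from the roots downward, conditioning each child on the outcome at its parent. By 1), every node gets its prescribed law. Let $S$ be the set of plants whose leaves are occupied. Then $\Pr[i\in S]=z_i$, and a class is occupied exactly when it meets $S$.

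Given $j$ and $t>0$, choose $\ell$ with $2^\ell\le t/m<2^{\ell+1}$. The closed disc of radius $t$ about $j$ meets at most $4m$ grid lines of level $\ell$ in each direction. As $u_\ell$ is uniform, the disc lies in one block of level $\ell$ except with probability at most $8m/L\le m^{-2}$.

When it does, apply 3) to the plants in the cells of level $\ell-1$ that meet the disc. These plants are within $(1+1/m)t$ of $j$. We obtain

$$\Pr[\delta(j,S)>(1+1/m)t]\le\sum_{i:\,\delta(i,j)>t}x_{ij}+m^{-2}.\tag{7.1}$$

Let $F_j$ be the set of plants within $2C_j$ of $j$. Then $\sum_{i\in F_j}z_i\ge1/2$. Scan the destinations in order of increasing $C_j$, and call $j$ a *center* if $F_j$ is disjoint from the sets of all earlier centers.

For each center with $\delta(j,S)>(m+1)C_j$, also open a cheapest plant of $F_j$. This plant costs at most $2\sum_{i\in F_j}f_iz_i$. If $C_j>0$, the event has probability at most $2/m$, by (7.1) with $t=mC_j$. If $C_j=0$, it has probability 0, since the plant at $j$ has $z_i=1$. The expected fixed cost is therefore at most $(1+4/m)\sum_if_iz_i$.

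Every $j$ is within $4C_j$ of a center $j'$ with $C_{j'}\le C_j$. It now has an open plant within $(m+5)C_j$. By (7.1), its expected distance to an open plant is at most

$$\int_0^{(m+5)C_j}\Pr[\delta(j,S)>r]\,dr\le\Bigl(1+\frac1m+\frac{m+5}{m^2}\Bigr)C_j\le\Bigl(1+\frac3m\Bigr)C_j.$$

Hence $Z^*\le(1+4/m)Z$, and so $Z\ge(1-\varepsilon)Z^*$. ∎

**Remark 7.1.** With auxiliary variables, $O(n^4)$ constraints give a relative gap of $O((\log n)^{-1/6})$ on every configuration. By theorem 6.1, no fixed polynomial number of valid inequalities in $(x,z)$ makes the worst-case gap tend to zero.

## References

[1] S. Arora, P. Raghavan and S. Rao, "Approximation schemes for Euclidean k-medians and related problems", *Proc. STOC* (1998).

[2] A. Basu, M. Conforti, M. Di Summa and H. Jiang, "Complexity of branch-and-bound and cutting planes in mixed-integer optimization", *Math. Programming* 198 (2023).

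[3] D. Bienstock, "Approximate formulations for 0-1 knapsack sets", *Oper. Res. Letters* 36 (2008).

[4] L. Cánovas, M. Landete and A. Marín, "On the facets of the simple plant location packing polytope", *Discrete Appl. Math.* 124 (2002).

[5] T. M. Chan, "Approximate nearest neighbor queries revisited", *Discrete Comput. Geom.* 20 (1998).

[6] D. C. Cho, E. L. Johnson, M. W. Padberg and M. R. Rao, "On the uncapacitated plant location problem I: valid inequalities and facets", INRIA Report 86 (1981); *Math. Oper. Res.* 8 (1983).

[7] D. C. Cho, M. W. Padberg and M. R. Rao, "On the uncapacitated plant location problem II: facets and lifting theorems", *Math. Oper. Res.* 8 (1983).

[8] V. Cohen-Addad, Ma. Pilipczuk and Mi. Pilipczuk, "A polynomial-time approximation scheme for facility location on planar graphs", *Proc. FOCS* (2019); arXiv:1904.10680.

[9] G. Cornuéjols and J.-M. Thizy, "Some facets of the simple plant location polytope", *Math. Programming* 23 (1982).

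[10] S. S. Dey, M. Molinaro and Q. Wang, "Approximating polyhedra with sparse inequalities", *Math. Programming* 154 (2015).

[11] Y. Faenza and L. Sanità, "On the existence of compact ε-approximated formulations for knapsack in the original space", *Oper. Res. Letters* 43 (2015).

[12] E. Fischer, Y. Goldhirsh and O. Lachish, "Testing formula satisfaction", *Proc. SWAT* (2012).

[13] L. Galli and A. N. Letchford, "A separation algorithm for the simple plant location problem", *Oper. Res. Letters* 49 (2021).

[14] L. Galli, A. N. Letchford and S. J. Miller, "New valid inequalities and facets for the simple plant location problem", *European J. Oper. Res.* 269 (2018).

[15] M. Guignard, "Fractional vertices, cuts and facets of the simple plant location problem", *Math. Programming Study* 12 (1980).

[16] Y. Ishai, A. Sahai and D. Wagner, "Private circuits: securing hardware against probing attacks", *Proc. CRYPTO* (2003).

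[17] S. G. Kolliopoulos and Y. Moysoglou, "Exponential lower bounds on the size of approximate formulations in the natural encoding for capacitated facility location", arXiv:1312.1819.

[18] R. K. Martin, R. L. Rardin and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming", *Oper. Res.* 38 (1990).

[19] N. Megiddo and K. J. Supowit, "On the complexity of some common geometric location problems", *SIAM J. Comput.* 13 (1984).

[20] D. B. Shmoys, É. Tardos and K. Aardal, "Approximation algorithms for facility location problems", *Proc. STOC* (1997).
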